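# Private Query Release from Private Proper Learning with Polynomial Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

A private learner extracts one accurate predictor from sensitive data. A private query release algorithm must publish the frequency of every concept in a class. Release implies proper learning, and Bousquet, Livni and Moran (2020) proved a qualitative converse. Their reduction pays for the dual Littlestone dimension, which can be a tower function of the learner's sample size even at VC dimension one.

We prove the converse with polynomial overhead. Suppose that a class of VC dimension $d$ and dual VC dimension $d^*$, on any finite domain, has a private proper learner that uses $m$ examples. Then it has a private synthetic data algorithm that uses $m\cdot\mathrm{poly}(d,d^*)$ records. In the usual range of privacy parameters, the sample complexity of query release is therefore polynomially equivalent to $m+d^*$, and it changes at most polynomially when records and queries exchange roles. For classes of bounded VC dimension, private query release and private proper learning have the same sample complexity up to a constant factor.

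## 1 Introduction

A dataset can be used for prediction or for description. A hospital may use its records to fit one rule that predicts a diagnosis. It may instead publish a summary from which anyone can estimate how many patients satisfy each rule in a given class. Description looks harder, since the readers of a good summary can fit a rule by themselves. Without privacy constraints, however, both tasks need a number of examples proportional to the VC dimension [VC71]. This paper asks whether they remain equally hard under differential privacy.

Let $\mathcal X$ be a finite domain and let $\mathcal C\subseteq\{0,1\}^{\mathcal X}$ be a nonempty concept class. The *dual class* $\mathcal C^*$ has domain $\mathcal C$ and consists of the functions $c\mapsto c(x)$ for $x\in\mathcal X$. Its VC dimension is the *dual VC dimension* of $\mathcal C$. An algorithm $M$ is *$(\varepsilon,\delta)$-private* [DMNS06] if
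$$\Pr[M(D)\in O]\le e^{\varepsilon}\Pr[M(D')\in O]+\delta$$
for all events $O$ and all inputs $D,D'$ that differ in one entry.

The first task is *learning* [KLNRS08]. An *$m$-example learner* for $\mathcal C$, where $m\ge1$, receives $m$ independent examples from an arbitrary distribution, labeled by an arbitrary $c\in\mathcal C$. With probability at least $1/2$, it must output a hypothesis of error at most $1/4$. It is *proper* if its output always lies in $\mathcal C$. A private learner must be private on all inputs, realizable or not.

The second task is *query release*, also called sanitization [BLR08]. For a signed measure $\nu$ on $\mathcal X$, write
$$\nu(f):=\sum_x\nu(x)f(x),\qquad \|\nu\|:=\max_{c\in\mathcal C}|\nu(c)|.$$
Given a database $D\in\mathcal X^n$ with empirical distribution $P_D$, the goal is to estimate $P_D(c)$ for all $c\in\mathcal C$ at once. A *synthetic data* algorithm does so by outputting a distribution $Q$ for which $\|Q-P_D\|$ is small.

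**What release requires.** There are two classical obstacles to query release. A release algorithm yields a private proper learner [BNS13], so it needs about as much data as proper learning does. Also, for $\delta\ll1/n$, fingerprinting arguments show that it needs about $\sqrt{d^*}$ records, where $d^*$ is the dual VC dimension [BUV14]. Are these the only obstacles, up to a polynomial?

**From learning to release.** The known general reductions in the other direction are iterative. The algorithm proposes a distribution, a private learner finds a query on which the proposal is wrong, and the proposal is updated. With multiplicative weights, the number of rounds grows with $\log|\mathcal X|$ [HR10, GHRU11, GRU12]. Bousquet, Livni and Moran [BLM20] replaced $\log|\mathcal X|$ by the dual Littlestone dimension $\ell^*$. This dimension is finite for every privately learnable class [ALMM19], so the two tasks are qualitatively equivalent. They also showed that every scheme of this form needs at least $\ell^*/2$ rounds against a worst-case choice of queries.

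The resulting quantitative gap is enormous. Thresholds have VC dimension one and are privately learnable from $\widetilde O(\log^*|\mathcal X|)$ examples [CLNSS23], while their dual Littlestone dimension is about $\log_2|\mathcal X|$. Thresholds admit a special-purpose reduction [BNSV15]. For general classes, the bound on release in terms of the learner's sample size was of tower type, even at bounded VC dimension. Vadhan [Vad17, Questions 5.24 and 5.25] asked for a characterization of the sample complexity of release up to small factors. Ghazi, Golowich, Kumar and Manurangsi [GGKM21] placed it between $\Omega(\log^*\ell)$ and $2^{O(2^\ell)}$, where $\ell$ is the Littlestone dimension.

We show that the two classical obstacles are the only ones. Our reduction is linear in the learner's sample size, and its overhead involves neither a Littlestone dimension nor the size of the domain. Proper learning is the case $\mathcal H=\mathcal C$ of the following statement.

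**Theorem 1.1 (Main Theorem).** *There is an absolute constant $K$ with the following property. Let $\mathcal C\subseteq\mathcal H\subseteq\{0,1\}^{\mathcal X}$, where $\mathcal H$ has VC dimension at most $d$ and dual VC dimension at most $d^*$, with $d,d^*\ge1$. Let $\delta\in[0,1)$, and suppose that $\mathcal C$ has a $(1,\delta)$-private $m$-example learner with outputs in $\mathcal H$. Then for all $\alpha,\varepsilon\in(0,1]$ and all*
$$n\ \ge\ K\,m\cdot\frac{d^2(d^*)^5}{\varepsilon\,\alpha^{12}}\,\ln^6\frac{2dd^*}{\alpha},$$
*there is an $(\varepsilon,\delta)$-private algorithm that maps each $D\in\mathcal X^n$ to a distribution $Q$ on $\mathcal X$ with $\mathbb E\|Q-P_D\|\le\alpha$.*

The theorem is about sample complexity, and we make no claim about running time.

To state the consequences, let $\mathrm{Learn}_\delta(\mathcal C)$ be the least $m$ for which $\mathcal C$ has a $(1,\delta)$-private proper $m$-example learner. Let $\mathrm{Release}_\delta(\mathcal C)$ be the least $n\ge1$ for which some $(1,\delta)$-private algorithm maps each $D\in\mathcal X^n$ to answers $a\in[0,1]^{\mathcal C}$ with $\mathbb E\max_c|a(c)-P_D(c)|\le1/100$.

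**Corollary 1.2 (Equivalence and Duality).** *Let $\mathcal C$ have VC dimension $d\ge1$ and dual VC dimension $d^*\ge1$, and let $\delta\in[0,1)$.*

1. *Any two of the numbers $\mathrm{Learn}_\delta(\mathcal C)$, $\mathrm{Release}_\delta(\mathcal C)$, $\mathrm{Learn}_\delta(\mathcal C^*)$ and $\mathrm{Release}_\delta(\mathcal C^*)$ are within a factor $(2dd^*)^{O(1)}$ of each other.*
2. *Put $m=\mathrm{Learn}_\delta(\mathcal C)$ and $n=\mathrm{Release}_\delta(\mathcal C)$. If $\delta\le1/(10n)$, then*
$$\Omega\bigl(m+\sqrt{d^*}\bigr)\le n\le\widetilde O\bigl(m^3(d^*)^5\bigr)\qquad\text{and}\qquad\mathrm{Release}_\delta(\mathcal C^*)\le(2n)^{O(1)}.$$
*Moreover, for every $\alpha\in(0,1]$, a $(1,\delta)$-private algorithm attains expected error $\alpha$ with $(2n/\alpha)^{O(1)}$ records.*

Since $d^*<2^{d+1}$ [Ass83], the four numbers agree up to constant factors whenever the VC dimension is bounded.

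**Remark 1.3.**

(a) **High probability.** Multiplying the bound of Theorem 1.1 by $\lceil3\ln(1/\beta)/\alpha\rceil$ gives error at most $2\alpha$ with probability at least $1-\beta$. This is shown at the end of Section 3.

(b) **Making learners proper.** By Theorem 1.1 and Lemma 5.1, a private learner with outputs in $\mathcal H$ can be made proper at the cost of a factor polynomial in the two VC dimensions of $\mathcal H$.

(c) **The hypotheses are needed.** The coordinate functions on $\{0,1\}^{d^*}$ have $m,d=O(\log d^*)$ [KLNRS08], so a polynomial factor in $d^*$ is unavoidable. The restriction on the learner's outputs cannot be dropped at $\delta=0$. There, point functions are improperly learnable from $O(1)$ examples, while proper learning, and hence release, needs $\Omega(\log|\mathcal X|)$ [BBKN14].

### 1.1 Proof Overview

By resampling, we may treat the records as independent draws from an unknown distribution $P$. Cut the sample into blocks, and suppose that each block $S$ is mapped, without regard for privacy, to a distribution $\mu_S$ that answers the queries roughly as $P$ does. If independent blocks give distributions that are close in total variation, then shared randomness lets most blocks draw the same point, and a private vote can publish it. Repeating this produces synthetic data.

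The difficulty is to find such a stable map. The empirical distribution is not stable. Maximizing entropy subject to fitting the block is a natural remedy, but its stability guarantee needs blocks whose size grows with $\log|\mathcal X|$.

**The block map.** We maintain a public set $W$ of hypotheses, which cuts $\mathcal X$ into at most $(|W|+1)^{d^*}$ cells. We maximize entropy only over the masses of the cells, which is affordable. Inside each cell, mass is placed by a maximal lottery for a fixed order on $\mathcal X$: it moves toward early points until the penalty for misfitting the queries stops it. At equilibrium, the rank of a point in the support equals a linear combination of concepts of small total weight, plus a constant that depends on its cell.

**Instability yields separators.** Different blocks have different equilibria and different linear combinations. The main step shows that the distribution of one block nearly satisfies the equilibrium conditions of an independent block. The conditions can then be averaged. This gives a single linear combination, which depends on $P$ but on no particular block.

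If the map is unstable, then two blocks often draw different points from the same cell, and such points tend to have different ranks. Therefore a few concepts, sampled from the averaged combination, separate a good fraction of these pairs.

**Finding the separators privately.** Take the pairs that some concept separates, and label their endpoints by that concept. Any hypothesis of error at most $1/4$ on these endpoints separates at least half of the pairs. The learner can thus be used to find separators, which we add to $W$.

Separating pairs within cells increases the entropy of the cell masses. This entropy never exceeds $d^*\ln(|W|+1)$, so the block map must be stable in a typical round. The learner is never asked for a query that refutes a proposed distribution, which is why the lower bound of $\ell^*/2$ rounds does not apply.

### 1.2 Related Work

**Query release.** The general algorithms of [BLR08, HR10] have sample complexity that grows with $\log|\mathcal X|$. The closest predecessor of Theorem 1.1 is the reduction of [BLM20]. Ghazi et al. [GGKM21] combined it with their proper learner to release any class from $\mathrm{poly}(\ell,\ell^*)$ records. For thresholds, Bun, Nissim, Stemmer and Vadhan [BNSV15] proved a quantitative equivalence between release and proper learning, by way of the interior point problem.

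**The sample complexity of private learning.** Moran and Yan [MY26] gave a private learner whose sample complexity is nearly linear in the Littlestone dimension. Stemmer and Tsfadia [ST26] showed that the sample complexity can be superlinear in this dimension at constant VC dimension, while for thresholds it is far smaller. Dharangutte and Sanyal [DS26] separated classes that have the same VC and Littlestone dimensions. These dimensions therefore do not determine the cost of learning. Our reduction compares the two tasks directly, class by class.

**Maximal lotteries and cell entropy.** Maximal lotteries come from social choice [Kre65, Fis84]. Cai et al. [CGJ+26] used them to construct sample compression schemes, and three ingredients of our proof are theirs: playing a maximal lottery inside each cell, reading the dual solution as a distribution over separating tests, and bounding the number of rounds by comparing entropy growth with the Sauer–Shelah lemma. We use these with points and concepts interchanged. A compressor may depend on its sample arbitrarily, so their construction requires no stability. For privacy we add the regularized equilibrium of Section 4.1, the comparison of independent blocks in Section 4.5, and the private search of Section 4.3. Entropy maximization with a penalty for misfit is classical [DPS07].

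**Stability and privacy.** Voting over blocks is the sample-and-aggregate method [NRS07]. We implement the vote with stability-based release [DL09] and the exponential mechanism [MT07]. Correlated sampling has been used to connect distributional stability with privacy in [GKM21, BGH+23, KKMV23].

**Relabeling.** Choosing a labeling by the exponential mechanism and passing it to a private learner is a technique of Beimel, Nissim and Stemmer [BNS15], extended by Alon, Beimel, Moran and Stemmer [ABMS20]. We apply it to pairs, inside the greedy algorithm for maximum coverage [NWF78].

## 2 Stable Block Maps and Release via Voting

This section reduces release to the construction of a stable map from blocks to distributions. In Sections 2–4 we fix $\mathcal C,\mathcal H,d,d^*,\delta,m$ and a learner $\mathcal A$ as in Theorem 1.1. We also fix $\gamma\in(0,1]$ with $1/\gamma$ an integer. We write $\Delta(\mathcal X)$ for the set of distributions on $\mathcal X$, $\mathrm{TV}$ for total variation distance, and $C_0$ for the constant of Fact A.1.

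A set of hypotheses *separates* $x$ and $x'$ if one of its members takes different values on them. We may assume that $\mathcal C$ separates every two distinct points. Otherwise, keep one representative from each set of points on which all of $\mathcal C$ agrees, restrict both classes to the representatives, and replace each record by its representative.

Until the last step of the proof, accuracy is analyzed for records drawn independently from some $P\in\Delta(\mathcal X)$. Privacy always refers to worst-case inputs. Call an algorithm *loosely private* if it is $(\ln144,\delta)$-private. Two operations preserve this property.

- **Blocks.** Each input entry of a loosely private algorithm may be computed from its own block of records, using independent randomness. Once that randomness is fixed, changing one record changes at most one entry.
- **Disjoint steps.** Several steps may read disjoint, prespecified parts of the input, each being loosely private for every value of the earlier outputs. Only one step reads the changed record, and the later steps are post-processing.

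We also use group privacy. If $M$ is $(\ln a,\delta)$-private and $D,D'$ differ in at most $j$ entries, then induction on $j$ gives
$$\Pr[M(D)\in O]\le a^j\Pr[M(D')\in O]+\frac{a^j-1}{a-1}\,\delta.\tag{1}$$

**Definition 2.1 (Block Map).** A *block map* of block size $k$ assigns a distribution $\mu_S\in\Delta(\mathcal X)$ to each $S\in\mathcal X^k$. For independent $S,S'\sim P^k$, its *mean* and its *instability* are
$$\bar\mu:=\mathbb E\,\mu_S,\qquad\mathrm{inst}:=\mathbb E\,\mathrm{TV}(\mu_S,\mu_{S'}).$$

A private vote normally costs $\ln(1/\delta)$ or $\ln|\mathcal X|$ ballots. The existence of $\mathcal A$ ensures that one of these is small.

**Lemma 2.2 (Private Vote).** *Let $V:=\lceil8d^*(m+\ln(32d^*/\gamma))\rceil$. There is a loosely private algorithm from $\mathcal X^V$ to $\mathcal X$ that outputs $y$ with probability at least $1-\gamma$ whenever $y$ fills at least $7V/8$ of the entries.*

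*Proof.* Put $\rho:=e^{-m}/4$, and let $t(y)$ be the number of entries equal to $y$.

*Case $\delta>\rho$.* Let $y$ be a most frequent entry, with ties broken by a fixed rule. Output $y$ with probability $1/(1+e^{3V/4-t(y)})$, and output $\bot$ otherwise. Afterwards replace $\bot$ by a fixed point of $\mathcal X$. If $t(y)\ge7V/8$, the failure probability is at most $e^{-V/8}\le\gamma$.

Consider two neighboring inputs. If they select the same $y$, then the probabilities of $y$ and of $\bot$ each change by a factor of at most $e$. Suppose they select $y\ne y'$. In the first input $t(y')\ge t(y)-2$, so $t(y)\le V/2+1$, and the symmetric bound holds in the second input. Since $V\ge4(m+3)$, each input yields $\bot$ except with probability at most $e^{1-V/4}<\delta$. The two output distributions are then within total variation $\delta$.

*Case $\delta\le\rho$.* We first bound $|\mathcal X|$. Fix an arbitrary input $S_0$ for $\mathcal A$. Given $x\ne x'$, label the two points by a concept that separates them, and consider the uniform distribution on these two examples. A hypothesis of error at most $1/4$ separates them. Hence on some input, $\mathcal A$ separates $x$ and $x'$ with probability at least $1/2$. By (1), $\mathcal A(S_0)$ separates them with probability at least $e^{-m}/2-\delta\ge\rho$.

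Let $z:=\ln|\mathcal X|$ and suppose $z\ge1$. By a union bound, some $\lceil2z/\rho\rceil$ outputs of $\mathcal A(S_0)$ together separate all pairs. Fact A.1 for the dual of $\mathcal H$ gives $z\le d^*\ln(4z/\rho)$. Using $\ln z\le z/(2d^*)+\ln(2d^*)$, we obtain
$$\ln|\mathcal X|\le2d^*\bigl(m+\ln(32d^*)\bigr).$$
This also holds when $z<1$.

Now output each $y\in\mathcal X$ with probability proportional to $e^{t(y)}$. This is $(2,0)$-private, and it fails with probability at most $|\mathcal X|e^{-3V/4}\le\gamma$. ∎

**Lemma 2.3 (Release from a Block Map).** *Let $n_1:=\lceil C_0^2d/\gamma^2\rceil$. For every block map of block size $k$, there is a loosely private algorithm that uses $n_1Vk$ records and outputs $Q\in\Delta(\mathcal X)$ such that, for every $P$,*
$$\mathbb E\|Q-P\|\le\|\bar\mu-P\|+16\,\mathrm{inst}+2\gamma.$$

*Proof.* Repeat the following $n_1$ times, with fresh records and fresh randomness. Draw a seed $\omega$ for correlated sampling (Fact A.2), take blocks $S_1,\dots,S_V$, and apply Lemma 2.2 to the ballots $y_j:=y(\mu_{S_j},\omega)$. Let $Q$ be the empirical distribution of the $n_1$ results. The algorithm is loosely private by the two operations above.

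In one repetition, $\Pr[y_j\ne y_1]\le2\,\mathrm{inst}$ for every $j$. By Markov's inequality, more than $V/8$ ballots differ from $y_1$ with probability at most $16\,\mathrm{inst}$. The result therefore differs from $y_1$ with probability at most $16\,\mathrm{inst}+\gamma$.

Let $Q'$ be the empirical distribution of the first ballots of the $n_1$ repetitions. Then $\mathbb E\|Q-Q'\|\le16\,\mathrm{inst}+\gamma$. These ballots are independent draws from $\bar\mu$, so $\mathbb E\|Q'-\bar\mu\|\le\gamma$ by Fact A.1. The triangle inequality completes the proof. ∎

It remains to find, privately, a block map for which $\|\bar\mu-P\|$ and $\mathrm{inst}$ are both $O(\gamma)$.

## 3 Finding a Stable Block Map via Refinement

We use the parameters
$$B:=\Bigl\lceil6d^*\ln\frac{6d^*}{\gamma}\Bigr\rceil,\qquad R:=\Lambda:=\frac B\gamma,\qquad L:=\frac\Lambda\gamma,\qquad k:=\Bigl\lceil\frac{16C_0^2\,d\,\Lambda^2}{\gamma^4}\Bigr\rceil.$$
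Here $B$ bounds the entropy, $R$ is the number of rounds, $\Lambda$ is the penalty for misfit, $L$ governs the number of hypotheses added per round, and $k$ is the block size. By Fact A.1,
$$\Lambda\cdot\mathbb E_{S\sim P^k}\|P_S-P\|\le\gamma^2/4.\tag{2}$$
Let $N$ be the least positive integer with
$$\frac{3m+11d\ln(4N+1)}{N}\le\frac\gamma L.\tag{3}$$

**Measuring progress by penalized entropy.** A set $W\subseteq\mathcal H$ partitions $\mathcal X$ into nonempty *cells*, with two points in the same cell when $W$ does not separate them. For $\nu\in\Delta(\mathcal X)$, let $H_W(\nu)$ be the entropy, in nats, of the masses that $\nu$ gives to the cells. Define
$$F_W(\nu):=H_W(\nu)-\Lambda\|\nu-P\|,\qquad\Phi(W):=\max_{\nu\in\Delta(\mathcal X)}F_W(\nu).$$
The function $F_W$ is concave, and $\Phi(W)\ge F_W(P)\ge0$. Both are used only in the analysis.

Suppose $|W|\le8LR=8B^2/\gamma^3$. There are at most $(|W|+1)^{d^*}$ cells, and $\ln B\le B/(4d^*)+\ln(4d^*)$. Hence, for every $\nu$,
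$$H_W(\nu)\le d^*\ln\frac{9B^2}{\gamma^3}\le\frac B2+d^*\ln\frac{144(d^*)^2}{\gamma^3}\le B.\tag{4}$$
In particular, $\Phi(W)\le B$.

The next lemma, proved in Section 4, converts instability into a gain in $\Phi$.

**Lemma 3.1 (Progress in One Round).** *To each $W\subseteq\mathcal H$ one can assign a block map of block size $k$, together with a loosely private algorithm that uses $24LNk$ records and outputs a set $Z\subseteq\mathcal H$ with $|Z|\le8L$. Neither depends on $P$. For every $P$, the mean $\bar\mu^W$ and the instability $\mathrm{inst}(W)$ of the block map satisfy:*

1. **(Accuracy)** $F_W(\bar\mu^W)\ge\Phi(W)-\gamma$.
2. **(Progress)** $\mathbb E\,\Phi(W\cup Z)\ge\Phi(W)+\frac1{12}\mathrm{inst}(W)-5\gamma$.

*Proof of Theorem 1.1.* Take $\gamma:=1/\lceil1156/\alpha\rceil$ and $W_0:=\emptyset$. For $t=0,\dots,R-1$, run the algorithm of Lemma 3.1 for $W_t$ on fresh records, and add its output to $W_t$ to obtain $W_{t+1}$. Then choose $t\in\{0,\dots,R-1\}$ uniformly at random, and apply Lemma 2.3 to the block map of $W_t$, again on fresh records. Call the whole algorithm $M$. It consists of disjoint steps, so it is loosely private.

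*Accuracy.* Every $W_t$ has size at most $8LR$. Summing item 2 over the rounds and using $0\le\Phi\le B$ gives
$$\frac1R\sum_{t=0}^{R-1}\mathbb E\,\mathrm{inst}(W_t)\le12\Bigl(\frac BR+5\gamma\Bigr)=72\gamma.$$
Item 1 and (4) give $\Lambda\|\bar\mu^{W_t}-P\|\le B+\gamma$, so $\|\bar\mu^{W_t}-P\|\le2\gamma$ for every $t$. By Lemma 2.3,
$$\mathbb E\|Q-P\|\le2\gamma+16\cdot72\gamma+2\gamma=1156\gamma\le\alpha.$$

*Number of records.* The algorithm $M$ uses $n_0:=24RLNk+n_1Vk$ records. Put $\lambda:=\ln(2dd^*/\alpha)$. Then $B=O(d^*\lambda)$, and
$$RL=O\Bigl(\frac{B^2}{\alpha^3}\Bigr),\quad N=O\Bigl(\frac{(m+d\lambda)B}{\alpha^3}\Bigr),\quad k=O\Bigl(\frac{dB^2}{\alpha^6}\Bigr),\quad n_1V=O\Bigl(\frac{m\,d\,d^*\lambda}{\alpha^2}\Bigr).$$
Thus $n_0=O\bigl(m\,d^2(d^*)^5\lambda^6/\alpha^{12}\bigr)$.

*Arbitrary databases.* Given $D\in\mathcal X^n$ with $n\ge145n_0/\varepsilon$, run $M$ on $n_0$ records drawn from $D$ with replacement. These are independent draws from $P=P_D$, so the accuracy bound applies. Lemma A.4, with $a=144$ and $\rho=\varepsilon/145$, shows that the resulting algorithm is $(\varepsilon,\delta)$-private. ∎

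For Remark 1.3(a), replace $M$ by the average of $J:=\lceil3\ln(1/\beta)/\alpha\rceil$ runs on disjoint samples, which is still loosely private. The errors of the runs are independent, lie in $[0,1]$, and have mean at most $\alpha$. By convexity and the Chernoff bound, the error of the average exceeds $2\alpha$ with probability at most $e^{-J\alpha/3}\le\beta$.

## 4 Progress in One Round

Fix $W\subseteq\mathcal H$. The letter $\tau$ ranges over its cells. Section 4.1 defines the block map and states its key property, Lemma 4.2. Section 4.2 shows that instability gives a small separating set and that separation raises $\Phi$. Section 4.3 finds separators privately, and Section 4.4 combines these steps. Lemma 4.2 is proved in Section 4.5.

### 4.1 Entropy-Regularized Maximal Lotteries

Fix a strict total order $\prec$ on $\mathcal X$. For a distribution $\kappa$ on a cell, define the *rank* of a point $x$ of that cell by
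$$r_\kappa(x):=\mathbb E_{y\sim\kappa}\,\chi(x,y),\qquad\text{where }\chi(x,y):=\mathbf 1[y\prec x]+\tfrac12\mathbf 1[y=x].$$
The rank lies in $[0,1]$ and is linear in $\kappa$. Since $\chi(x,y)+\chi(y,x)=1$, any two distributions on the same cell satisfy
$$\kappa'(r_\kappa)+\kappa(r_{\kappa'})=1,\qquad\text{and in particular}\qquad\kappa(r_\kappa)=\tfrac12.\tag{5}$$

Let $G\subseteq\mathbb R^{\mathcal X}$ be the convex hull of the functions $\pm\Lambda c$ for $c\in\mathcal C$. For every signed measure $\nu$, we have $\max_{g\in G}\nu(g)=\Lambda\|\nu\|$.

**Claim 4.1 (Existence of an Equilibrium).** *For every $S\in\mathcal X^k$, there are a positive probability vector $w$ on the cells, distributions $\kappa_\tau\in\Delta(\tau)$, a function $g\in G$ and a number $z$ such that $\mu:=\sum_\tau w_\tau\kappa_\tau$ has the following properties. First,*
$$(\mu-P_S)(g)=\Lambda\|\mu-P_S\|.\tag{6}$$
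*Second, the slack function*
$$s(x):=\ln w_\tau+g(x)+\gamma\,r_{\kappa_\tau}(x)+z\qquad(x\in\tau)\tag{7}$$
*is nonnegative on $\mathcal X$ and satisfies $\mu(s)=0$.*

*Proof.* For a point $(\kappa,g)$ of the polytope $\prod_\tau\Delta(\tau)\times G$, define
$$b_\tau:=\min_{x\in\tau}\bigl(g(x)+\gamma r_{\kappa_\tau}(x)\bigr),\qquad z:=\ln\sum_\tau e^{-b_\tau},\qquad w_\tau:=e^{-b_\tau-z},\qquad\mu:=\sum_\tau w_\tau\kappa_\tau.$$
These are continuous functions of $(\kappa,g)$. Map $(\kappa,g)$ to the set of all $(\kappa',g')$ such that each $\kappa'_\tau$ minimizes $\kappa'_\tau(g+\gamma r_{\kappa_\tau})$ over $\Delta(\tau)$, and $g'$ maximizes $(\mu-P_S)(g')$ over $G$.

Each objective is jointly continuous and is linear in the primed variable. The correspondence therefore has nonempty convex values and a closed graph, and Fact A.3 gives a fixed point. At the fixed point, (6) holds by the optimality of $g$. Also $s(x)=g(x)+\gamma r_{\kappa_\tau}(x)-b_\tau\ge0$ for $x\in\tau$, with equality on the support of $\kappa_\tau$. ∎

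For each $S\in\mathcal X^k$, fix one such equilibrium, and denote its parts by $w_S,\kappa_{S,\tau},g_S,s_S,\mu_S$. The block map of $W$ is $S\mapsto\mu_S$. A bar denotes expectation over $S\sim P^k$, which defines $\bar w,\bar\kappa_\tau,\bar g,\bar s$ and $\bar\mu$.

**Lemma 4.2 (Comparison of Equilibria).** *For independent $S,S'\sim P^k$:*

1. $F_W(\bar\mu)\ge\Phi(W)-\gamma$;
2. $\mathbb E\,\mathrm{TV}(w_S,w_{S'})\le\gamma$;
3. $\bar\mu(\bar s)=\mathbb E\,\mu_{S'}(s_S)\le\gamma^2$.

Item 2 says that the cell masses are always stable, so any remaining instability is inside the cells. Item 3 says that the points chosen by one block have little slack for another, even if the two blocks choose different points.

### 4.2 From Instability to Entropy Gain

Let $\Pi$ be the following distribution on pairs: draw a cell $\tau\sim\bar w$, and then draw $x,x'$ independently from $\bar\kappa_\tau$. For $Z\subseteq\mathcal H$, put
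$$\mathrm{sep}(Z):=\Pr_{(x,x')\sim\Pi}[Z\text{ separates }x\text{ and }x'].$$
Although $\Pi$ depends on $P$, three independent blocks $S_1,S_2,S_3$ give an exact sample from it. Draw $\tau\sim w_{S_1}$, then $x\sim\kappa_{S_2,\tau}$ and $x'\sim\kappa_{S_3,\tau}$.

Put $\tilde\mu_S:=\sum_\tau\bar w_\tau\kappa_{S,\tau}$ and $\tilde\mu:=\mathbb E\,\tilde\mu_S$. Both marginals of $\Pi$ equal $\tilde\mu$. We have $\mathrm{TV}(\mu_S,\tilde\mu_S)=\mathrm{TV}(w_S,\bar w)$, so Lemma 4.2(2) and the convexity of total variation give
$$\mathrm{TV}(\bar\mu,\tilde\mu)\le\mathbb E\,\mathrm{TV}(\mu_S,\tilde\mu_S)\le\gamma.\tag{8}$$

**Lemma 4.3 (Instability Yields Separators).** *There is a set $Z^*\subseteq\mathcal C$ with $|Z^*|\le L$ and $\mathrm{sep}(Z^*)\ge\frac16\mathrm{inst}(W)-3\gamma$.*

*Proof.* Let $\eta:=\Pr_\Pi[x\ne x']$.

*Step 1: Instability gives distinct points.* The total variation distance between two distributions is at most the probability that independent draws from them differ. Together with (8), this gives
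$$\mathrm{inst}(W)\le2\gamma+\sum_\tau\bar w_\tau\,\mathbb E\,\mathrm{TV}(\kappa_{S,\tau},\kappa_{S',\tau})\le2\gamma+\eta.\tag{9}$$

*Step 2: Distinct points have distant ranks.* Let $x,x',y$ be independent draws from a distribution $\kappa$ on a cell. Since $\chi$ is monotone in its first argument,
$$|r_\kappa(x)-r_\kappa(x')|=\mathbb E_y|\chi(x,y)-\chi(x',y)|.$$
Take any three points, not all equal, and sum $|\chi(x,y)-\chi(x',y)|$ over the three choices of the point that plays the role of $y$. If the points are distinct, the middle one contributes $1$ and the others contribute $0$. If two are equal, each of them contributes $1/2$ and the third contributes $0$. The sum is $1$ in both cases. By exchangeability,
$$\mathbb E|r_\kappa(x)-r_\kappa(x')|=\tfrac13\Pr[x,x',y\text{ are not all equal}]\ge\tfrac13\Pr[x\ne x'].$$
Write $\bar r(x):=r_{\bar\kappa_\tau}(x)$ for $x\in\tau$. Averaging over the cells gives
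$$\mathbb E_\Pi|\bar r(x)-\bar r(x')|\ge\eta/3.\tag{10}$$

*Step 3: Concepts detect distant ranks.* Since $\bar g\in G$, it is $\Lambda$ times the mean of a random signed concept. Let $\pi$ be the law of the underlying concept, and put $d_\pi(x,x'):=\Pr_{c\sim\pi}[c(x)\ne c(x')]$. Then $|\bar g(x)-\bar g(x')|\le\Lambda\,d_\pi(x,x')$.

Let $x,x'$ lie in the same cell. Subtract the two instances of (7) and average over $S$. Since rank is linear in the distribution,
$$\bar s(x)-\bar s(x')=\bar g(x)-\bar g(x')+\gamma\bigl(\bar r(x)-\bar r(x')\bigr).$$
Put $\psi:=\min\{1,\bar s/\gamma\}\ge0$. We claim that
$$\min\{1,L\,d_\pi(x,x')\}\ge|\bar r(x)-\bar r(x')|-\psi(x)-\psi(x').\tag{11}$$
The right side is at most $1$, and it is nonpositive if $\psi(x)=1$ or $\psi(x')=1$. In the remaining case, (11) follows from the preceding identity and $L=\Lambda/\gamma$. By (8) and Lemma 4.2(3),
$$\tilde\mu(\psi)\le\bar\mu(\psi)+\gamma\le2\gamma.$$

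Let $Z$ consist of $L$ independent draws from $\pi$. It separates $x$ and $x'$ with probability $1-(1-d_\pi(x,x'))^L\ge\frac12\min\{1,L\,d_\pi(x,x')\}$. By (9)–(11),
$$\mathbb E\,\mathrm{sep}(Z)\ge\frac12\Bigl(\frac\eta3-4\gamma\Bigr)\ge\frac{\mathrm{inst}(W)}6-3\gamma.$$
Some outcome of $Z$ attains this bound. ∎

**Lemma 4.4 (Separation Raises the Potential).** *Every $Z\subseteq\mathcal H$ satisfies $\Phi(W\cup Z)\ge\Phi(W)+\mathrm{sep}(Z)-3\gamma$.*

*Proof.* Let $\Pi_0$ draw $\tau\sim\bar w$ and then two independent points from $\bar\mu(\cdot\mid\tau)$. Both $\bar\mu$ and $\tilde\mu$ have cell masses $\bar w$. Hence, by (8),
$$\mathrm{TV}(\Pi,\Pi_0)\le2\sum_\tau\bar w_\tau\mathrm{TV}\bigl(\bar\kappa_\tau,\bar\mu(\cdot\mid\tau)\bigr)=2\,\mathrm{TV}(\tilde\mu,\bar\mu)\le2\gamma.$$
We bound entropy by collision probability, as in [CGJ+26]. For a cell $\tau'\subseteq\tau$ of $W\cup Z$, let $q_{\tau'}:=\bar\mu(\tau'\mid\tau)$. The chain rule and the inequality $q\ln(1/q)\ge q(1-q)$ give
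$$H_{W\cup Z}(\bar\mu)-H_W(\bar\mu)\ge\sum_\tau\bar w_\tau\Bigl(1-\sum_{\tau'\subseteq\tau}q_{\tau'}^2\Bigr)=\Pr_{\Pi_0}[Z\text{ separates the pair}]\ge\mathrm{sep}(Z)-2\gamma.$$
Thus $\Phi(W\cup Z)\ge F_{W\cup Z}(\bar\mu)\ge F_W(\bar\mu)+\mathrm{sep}(Z)-2\gamma$, and Lemma 4.2(1) finishes the proof. ∎

### 4.3 Private Separation via Relabeling

The algorithm in this subsection calls the learner. It works for an arbitrary distribution $\Pi$ on $\mathcal X^2$, with $\mathrm{sep}$ defined as above.

**Lemma 4.5 (Private Separation).** *There is a loosely private algorithm that takes $8LN$ pairs and outputs $Z\subseteq\mathcal H$ with $|Z|\le8L$. If the pairs are independent draws from $\Pi$, then for every $Z^*\subseteq\mathcal C$ with $|Z^*|\le L$,*
$$\mathbb E\,\mathrm{sep}(Z)\ge\tfrac12\bigl(\mathrm{sep}(Z^*)-\gamma\bigr).$$

*Proof.* Start with $Z=\emptyset$, and perform the following step $8L$ times, each time on $N$ new pairs.

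1. Consider the distinct labelings $\sigma\in\{0,1\}^{2N}$ that concepts of $\mathcal C$ induce on the endpoints. A pair *counts* for $\sigma$ if its two labels differ and the current $Z$ does not separate it. Let $q(\sigma)$ be the number of such pairs. Choose $\sigma$ with probability proportional to $2^{q(\sigma)}$.
2. Let $E$ be the multiset of pairs that count for $\sigma$, with their labels. If $|E|<3m$, pad it to size $3m$ with copies of a fixed labeled pair.
3. Draw $m$ members of $E$ with replacement, and take a uniformly random labeled endpoint of each. Run $\mathcal A$ on these examples, and add its output $h$ to $Z$.

The labeling $\sigma$ is not released.

*Privacy.* The steps are disjoint, so it suffices to treat one step with $Z$ fixed. Consider two inputs that differ in one pair. Group the labelings by their restrictions to the other $N-1$ pairs. The set of groups is the same for both inputs.

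Suppose that $q_0$ of the common pairs count in a given group. The group contains between one and four labelings, and the remaining pair counts for at most two of them. Its total weight therefore lies between $2^{q_0}$ and $6\cdot2^{q_0}$. So the probability of each group differs between the two inputs by a factor of at most $36$.

Now fix one labeling for each input, both from the same group. Let $E_0$ consist of the $q_0$ common labeled pairs that count, padded to size $3m-1$ if there are fewer. Each of the two multisets in item 2 has size at least $3m$ and is obtained from $E_0$ by adding at most one element. Choosing random endpoints of $m$ pairs and running $\mathcal A$ is $(1,\delta)$-private. Lemma A.4, with $a=e$ and $\rho=1/3$, shows that the conditional probabilities $p,p'$ of any event satisfy $p\le4p'+\delta$. Averaging within groups and then over groups gives the factor $4\cdot36=144$, with additive term $\delta$.

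*Gain in one step.* Condition on the current $Z$. For $f\in\mathcal H$, let $u(f):=\mathrm{sep}(Z\cup\{f\})-\mathrm{sep}(Z)$, and let $\hat u(f)$ be the corresponding fraction of the $N$ pairs. Put $u^*:=\max_{c\in\mathcal C}u(c)$.

There are at most $(2N+1)^d$ labelings. Given the pairs, the expectation of $q(\sigma)$ equals $\log_2\sum_{\sigma'}2^{q(\sigma')}$ minus the entropy of $\sigma$ in bits. It is therefore at least $\max_{\sigma'}q(\sigma')-d\log_2(2N+1)$. Taking the expectation over the pairs gives
$$\mathbb E\,q(\sigma)\ge Nu^*-2d\ln(4N+1).$$

If $q(\sigma)\ge3m$, there is no padding, and $\mathcal A$ receives independent examples from a realizable distribution. With probability at least $1/2$, its output mislabels at most $q(\sigma)/2$ of the $2q(\sigma)$ endpoints. It then separates at least $q(\sigma)/2$ of the pairs in $E$. Hence, for all pairs and all $\sigma$, the conditional expectation of $N\hat u(h)$ is at least $(q(\sigma)-3m)/4$.

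On any $2N$ pairs, the indicator functions that define $\hat u$ have at most $(4N+1)^d$ restrictions. Lemma A.5 gives
$$\mathbb E\max_{f\in\mathcal H}\bigl(\hat u(f)-2u(f)\bigr)\le\frac{9d\ln(4N+1)}{4N}.$$
Combining these three bounds with (3),
$$\mathbb E\,u(h)\ge\frac18\Bigl(u^*-\frac{3m+11d\ln(4N+1)}N\Bigr)\ge\frac18\Bigl(u^*-\frac\gamma L\Bigr).\tag{12}$$

*Accumulating the gain.* A union bound over $Z^*$ gives $u^*\ge(\mathrm{sep}(Z^*)-\mathrm{sep}(Z))/L$. Let $Z_j$ be the set after $j$ steps, and put $z_j:=\mathrm{sep}(Z^*)-\gamma-\mathbb E\,\mathrm{sep}(Z_j)$. By (12), $z_{j+1}\le(1-\frac1{8L})z_j$. If $z_0\ge0$, then $z_{8L}\le z_0/2$, which is the claim. If $z_0<0$, the claim is trivial. ∎

### 4.4 Proof of Lemma 3.1

Use the block map of Section 4.1. Item 1 is Lemma 4.2(1).

For item 2, draw $8LN$ independent pairs from $\Pi$, each from its own three blocks, and run the algorithm of Lemma 4.5. This uses $24LNk$ records and is loosely private. With $Z^*$ from Lemma 4.3, the output satisfies
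$$\mathbb E\,\mathrm{sep}(Z)\ge\frac12\Bigl(\frac{\mathrm{inst}(W)}6-4\gamma\Bigr)=\frac{\mathrm{inst}(W)}{12}-2\gamma.$$
Lemma 4.4 now gives item 2. ∎

### 4.5 Proof of Lemma 4.2 via Antisymmetry

Write $\mu,w,\kappa_\tau,g,s$ for the equilibrium of $S$, and put $r(x):=r_{\kappa_\tau}(x)$ for $x\in\tau$. Primes denote the same objects for $S'$.

*Item 1.* Let $\nu\in\Delta(\mathcal X)$ have cell masses $v$. Since $s\ge0$ and $\mu(s)=0$,
$$0\le(\nu-\mu)(s)=\sum_\tau(v_\tau-w_\tau)\ln w_\tau+(\nu-\mu)(g)+\gamma(\nu-\mu)(r).$$
The first term is at most $H_W(\mu)-H_W(\nu)$, because relative entropy is nonnegative. The second is at most $\Lambda\|\nu-P_S\|-\Lambda\|\mu-P_S\|$, by (6). The third is at most $\gamma/2$, because $r\le1$ and $\mu(r)=1/2$. Replacing $P_S$ by $P$ in the two norms gives
$$F_W(\mu_S)\ge F_W(\nu)-\frac\gamma2-2\Lambda\|P_S-P\|.$$
Let $\nu$ maximize $F_W$, and average over $S$. Concavity and (2) yield
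$$F_W(\bar\mu)\ge\Phi(W)-\frac\gamma2-\frac{\gamma^2}2\ge\Phi(W)-\gamma.$$

*Items 2 and 3.* Put $\theta:=\mathrm{TV}(w,w')$. Since $\mu(s)=\mu'(s')=0$,
$$\begin{aligned}\mu'(s)+\mu(s')&=(\mu'-\mu)(s-s')\\&=\sum_\tau(w'_\tau-w_\tau)\ln\frac{w_\tau}{w'_\tau}+(\mu'-\mu)(g-g')+\gamma(\mu'-\mu)(r-r').\end{aligned}\tag{13}$$
We bound the three terms in turn.

The entropy term equals $-\mathrm{KL}(w\|w')-\mathrm{KL}(w'\|w)$. By Pinsker's inequality, it is at most $-4\theta^2$.

For the penalty term, (6) gives $(\mu-P_S)(g-g')\ge0$ and $(\mu'-P_{S'})(g-g')\le0$. Therefore
$$(\mu'-\mu)(g-g')\le(P_{S'}-P_S)(g-g')\le2\Lambda\|P_S-P_{S'}\|.$$

For the rank term, put $t_\tau:=\kappa'_\tau(r)-\frac12\in[-\frac12,\frac12]$. By (5), both $\kappa'_\tau(r-r')$ and $\kappa_\tau(r-r')$ equal $t_\tau$. The two contributions of each cell thus cancel, apart from the difference in its mass:
$$(\mu'-\mu)(r-r')=\sum_\tau(w'_\tau-w_\tau)\,t_\tau\le\theta.$$

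Substitute these bounds into (13), and use $\gamma\theta\le\theta^2+\gamma^2/4$. This gives
$$\mu'(s)+\mu(s')+3\theta^2\le\frac{\gamma^2}4+2\Lambda\|P_S-P_{S'}\|.$$
By independence, $\mathbb E\,\mu'(s)=\mathbb E\,\mu(s')=\bar\mu(\bar s)$. Taking expectations and applying (2),
$$2\,\bar\mu(\bar s)+3\,\mathbb E\,\theta^2\le\tfrac54\gamma^2.$$
Both terms on the left are nonnegative. Hence $\bar\mu(\bar s)\le\gamma^2$ and $\mathbb E\,\theta\le(\mathbb E\,\theta^2)^{1/2}\le\gamma$. ∎

## 5 Equivalence and Duality

Corollary 1.2 needs two reductions from release to learning. The first is essentially that of [BNS13]; we prove it for our definitions.

**Lemma 5.1 (From Release to Learning).** *Let $\mathcal C$ have VC dimension at most $d$ and dual VC dimension at most $d^*$, with $d,d^*\ge1$, and let $n=\mathrm{Release}_\delta(\mathcal C)$. Then*
$$\mathrm{Learn}_\delta(\mathcal C)=O(n+d)\qquad\text{and}\qquad\mathrm{Learn}_\delta(\mathcal C^*)=O(nd^*).$$

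*Proof.* *Learning $\mathcal C$.* Let $(x,y)$ be a random labeled example, put $p:=\Pr[y=1]$, and fix $x_0\in\mathcal X$. For $b\in\{0,1\}$, let $P^b$ be the law of the point that equals $x$ if $y=b$ and equals $x_0$ otherwise. Every $c\in\mathcal C$ satisfies
$$\Pr[c(x)\ne y]=P^0(c)-P^1(c)+p+(1-2p)\,c(x_0).$$

We estimate $P^0$, $P^1$ and $p$ from disjoint examples. For $P^b$, take the least $j$ with $C_0\sqrt{d/(jn)}\le1/100$. Run the release algorithm on $j$ independent databases of size $n$ drawn from $P^b$, and average the answers. The expected maximum error is at most $2/100$. For $p$, the Laplace mechanism on $O(1)$ examples gives expected error at most $1/100$.

The procedure is $(1,\delta)$-private and uses $O(n+d)$ examples. It estimates the errors of all concepts with expected maximum deviation at most $5/100$. In the realizable case, a concept that minimizes the estimate has expected error at most $1/10$. By Markov's inequality, its error is at most $1/4$ with probability at least $3/5$.

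*Learning $\mathcal C^*$.* An example is now a pair $(c,c(x^*))$, where $c$ is random and $x^*$ is the target. Take $n$ blocks of $\lceil(100C_0)^2d^*\rceil$ examples each. Let $x_i\in\mathcal X$ be consistent with block $i$, or a fixed point if there is none. By Fact A.1, each $x_i$ has expected error at most $1/100$.

Run the release algorithm on $D=(x_1,\dots,x_n)$ to obtain answers $a$. Choose $Q\in\Delta(\mathcal X)$ minimizing $\max_c|Q(c)-a(c)|$, so that $\mathbb E\|Q-P_D\|\le2/100$. Output $x\sim Q$. One example affects one record of $D$, so this is $(1,\delta)$-private. Given $Q$ and $D$, the expected error of $x$ is
$$\mathbb E_c|Q(c)-c(x^*)|\le\|Q-P_D\|+\frac1n\sum_{i=1}^n\Pr_c[c(x_i)\ne c(x^*)].$$
Its overall expected error is at most $3/100$, and Markov's inequality applies again. ∎

*Proof of Corollary 1.2.* Write $\lesssim$ for an inequality up to a factor $(2dd^*)^{O(1)}$. The dual of $\mathcal C^*$ is $\mathcal C$, after merging points on which all concepts agree. Applying Theorem 1.1 and the second bound of Lemma 5.1 alternately gives
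$$\mathrm{Release}_\delta(\mathcal C)\lesssim\mathrm{Learn}_\delta(\mathcal C)\lesssim\mathrm{Release}_\delta(\mathcal C^*)\lesssim\mathrm{Learn}_\delta(\mathcal C^*)\lesssim\mathrm{Release}_\delta(\mathcal C).$$
This proves item 1.

Under the assumption of item 2, Lemma B.1 gives $d=O(m)$, $d=O(n)$ and $d^*=O(n^2)$. Lemma 5.1 then gives $m=O(n)$, which proves the lower bound on $n$. The upper bound is Theorem 1.1 with $d=O(m)$. The last two assertions follow from item 1 and Theorem 1.1, since $m$, $d$ and $d^*$ are all polynomially bounded in $n$. ∎

## 6 Conclusion

Private query release costs no more than private proper learning, up to a factor polynomial in the VC dimension and the dual VC dimension. Upper and lower bounds can therefore be transferred between the two tasks, and between a class and its dual. The result is an equivalence between tasks and does not by itself give a combinatorial formula for either one.

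The exponents in Theorem 1.1 are unlikely to be optimal. In particular, we do not know whether $\sqrt{d^*}\cdot\mathrm{poly}(m,\log(1/\delta))$ records always suffice at constant accuracy. We also leave open whether, for inverse-polynomial $\delta$, the theorem extends to learners with unrestricted outputs.

## Appendix A: Technical Lemmas

We use three classical facts without proof. The two lemmas after them are standard, and we prove them in the forms needed above.

**Fact A.1 (Sauer–Shelah Lemma and Uniform Convergence; see [DL01, Chapters 3 and 4]).** *Let $\mathcal F$ be a class of VC dimension at most $v$, where $v\ge1$, on a finite domain. It has at most $(t+1)^v$ restrictions to any $t$ points. There is an absolute constant $C_0\ge1$ such that, for every distribution $P$,*
$$\mathbb E_{S\sim P^t}\max_{f\in\mathcal F}|P_S(f)-P(f)|\le C_0\sqrt{v/t}.$$

**Fact A.2 (Correlated Sampling [KT02, Hol07]).** *For every finite $\mathcal X$, there are a random seed $\omega$ and a map $(\mu,\omega)\mapsto y(\mu,\omega)\in\mathcal X$ such that, for all $\mu,\mu'\in\Delta(\mathcal X)$, the point $y(\mu,\omega)$ has law $\mu$ and*
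$$\Pr[y(\mu,\omega)\ne y(\mu',\omega)]\le2\,\mathrm{TV}(\mu,\mu').$$

**Fact A.3 (Kakutani's Theorem [Kak41]).** *A correspondence from a nonempty compact convex subset of Euclidean space to itself, with nonempty convex values and a closed graph, has a fixed point.*

The next lemma is a variant of the amplification lemma for sampling with replacement in [BNSV15].

**Lemma A.4 (Resampling).** *Let $M$ be a $(\ln a,\delta)$-private algorithm on $t$-tuples, where $a\ge2$. Let $M^\circ(E)$ run $M$ on $t$ independent uniform draws from the multiset $E$. Let $0<\rho\le1/a$. Suppose that $E$ and $E'$ have size at least $t/\rho$, and that each is obtained from a common multiset $E_0$ by adding at most one element. Then, for every event $O$,*
$$\Pr[M^\circ(E)\in O]\le e^{(a+1)\rho}\Pr[M^\circ(E')\in O]+\delta.$$

*Proof.* The multiset $E_0$ is nonempty. Put $p_0:=\Pr[M^\circ(E_0)\in O]$. Let $J$ be the number of draws from $E$ that hit the added element, with $J=0$ if there is none. Redrawing those entries from $E_0$ gives $t$ independent uniform draws from $E_0$, independent of $J$. By (1),
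$$\Pr[M^\circ(E)\in O]\le\mathbb E[a^J]\,p_0+\frac{\mathbb E[a^J]-1}{a-1}\,\delta.$$
Since $(a-1)\rho\le1$,
$$\mathbb E[a^J]\le\bigl(1+(a-1)\rho/t\bigr)^t\le e^{(a-1)\rho}\le1+2(a-1)\rho.$$
As $2\rho\le1$, this gives $\Pr[M^\circ(E)\in O]\le e^{(a-1)\rho}p_0+\delta$.

With probability at least $1-\rho\ge e^{-2\rho}$, no draw from $E'$ hits its added element. Hence $\Pr[M^\circ(E')\in O]\ge e^{-2\rho}p_0$, and the lemma follows. ∎

The following relative deviation bound is proved by offset symmetrization [LRS15].

**Lemma A.5 (Relative Deviations).** *Let $\mathcal F$ be a finite class of $\{0,1\}$-valued functions with at most $\Gamma$ restrictions to any $2N$ points. Let $\hat\Pi$ be the empirical distribution of $N$ independent draws from $\Pi$. Then*
$$\mathbb E\max_{f\in\mathcal F}\bigl(\hat\Pi(f)-2\Pi(f)\bigr)\le\frac{9\ln\Gamma}{4N}.$$

*Proof.* Take a second independent sample, and let $f_i,f'_i$ be the values of $f$ on the $i$-th points of the two samples. By Jensen's inequality, $N$ times the left side is at most $\mathbb E\max_f\sum_i(f_i-2f'_i)$. Swap the two $i$-th points according to independent uniform signs $\xi_i$. The last expectation then equals $\mathbb E\max_fY_f$, where
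$$Y_f:=\sum_{i=1}^N\Bigl(\tfrac32\xi_i(f_i-f'_i)-\tfrac12(f_i+f'_i)\Bigr).$$
Fix both samples. Since $\cosh u\le e^{u^2/2}$ and $(f_i-f'_i)^2\le f_i+f'_i$, we have $\mathbb E_\xi\,e^{4Y_f/9}\le1$. There are at most $\Gamma$ distinct variables $Y_f$. By Jensen's inequality again, $\mathbb E_\xi\max_fY_f\le\frac94\ln\Gamma$. ∎

## Appendix B: The Classical Lower Bounds

The bounds below are known. They come from the usual PAC lower bound, reconstruction attacks [DN03, BLR08], and fingerprinting [BUV14, BSU17]. We verify them for our definitions.

**Lemma B.1.** *Let $\mathcal C$ have VC dimension $d\ge1$ and dual VC dimension $d^*\ge1$. Put $m=\mathrm{Learn}_\delta(\mathcal C)$ and $n=\mathrm{Release}_\delta(\mathcal C)$. Then $d\le22m$. If $\delta\le1/(10n)$, then also $d\le4n$ and $d^*\le12n^2$.*

*Proof.* *Learning.* Take the uniform distribution on a shattered set of size $d$, with uniformly random labels. If $m\le d/4$, at least $3d/4$ labels are unseen. By Hoeffding's inequality, the error is at most $1/4$ with probability at most $e^{-d/32}$, which is below $1/2$ for $d\ge23$. Thus $d\le\max\{4m,22\}\le22m$.

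In the other two parts we use the following form of $(1,\delta)$-privacy. If a function of the output takes values in $[0,b]$, then its expectations $I,I'$ on neighboring inputs satisfy $I\le eI'+b\delta$.

*Reconstruction.* Let $D=(x_1,\dots,x_n)$ consist of independent uniform draws from a shattered set of size $d$. Given the answers $a$, choose a distribution $Q$ on that set minimizing $\max_c|Q(c)-a(c)|$. Then $\mathbb E\,\mathrm{TV}(Q,P_D)\le2/100$, so
$$0.98\le\mathbb E\sum_x\min\{Q(x),P_D(x)\}\le\frac1n\sum_{i=1}^n\mathbb E\min\{nQ(x_i),1\}.$$
If $x_i$ is replaced by an independent copy in the algorithm's input, the $i$-th expectation is at most $n/d$. Privacy gives $0.98\le en/d+\delta$, and hence $d\le4n$.

*Fingerprinting.* Take concepts $c_1,\dots,c_{d^*}$ shattered by the dual class, and identify each vector in $\{0,1\}^{d^*}$ with a point that realizes it. Draw $q_1,\dots,q_{d^*}$ independently and uniformly from $[0,1]$. Given these, let the coordinates $x_{ij}$ of the $n$ records be independent with means $q_j$. Put $a_j:=a(c_j)$ and $\bar x_j:=\frac1n\sum_ix_{ij}$, and define
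$$Y_i:=\sum_{j=1}^{d^*}\bigl(a_j-\tfrac12\bigr)(x_{ij}-q_j).$$

The count $n\bar x_j$ is uniform on $\{0,\dots,n\}$, so $\bar x_j$ has mean $1/2$ and variance $(n+2)/(12n)$. Also $\mathbb E[q_j\mid D,a]=(n\bar x_j+1)/(n+2)$. Using $\mathbb E|a_j-\bar x_j|\le1/100$, we obtain
$$\sum_{i=1}^n\mathbb E\,Y_i=\frac{2n}{n+2}\sum_{j=1}^{d^*}\mathbb E\Bigl[\bigl(a_j-\tfrac12\bigr)\bigl(\bar x_j-\tfrac12\bigr)\Bigr]\ge d^*\Bigl(\frac16-\frac1{100}\Bigr).$$

If record $i$ is resampled in the algorithm's input, then $Y_i$ has mean zero and variance at most $d^*/16$. Its positive part then has expectation at most $\sqrt{d^*}/8$. Since $Y_i\le d^*/2$ always, privacy gives $\mathbb E\,Y_i\le e\sqrt{d^*}/8+\delta d^*/2$. Summing over $i$ and using $n\delta\le1/10$ yields $d^*/10\le0.34\,n\sqrt{d^*}$. Hence $d^*\le12n^2$. ∎
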